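# Sharp residual bounds for the CQ algorithm and the split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given closed convex sets $C$, $Q$ and a bounded linear map $A$ with $\|A\|^2\le L$, the split feasibility problem asks for a point of $C$ at which the residual $r(x)=\|P_QAx-Ax\|$ vanishes. Byrne proved that, in finite dimensions, the *CQ* algorithm converges to a minimizer of $r$ over $C$ for every $\gamma\in(0,2/L)$, provided that one exists. We give a sharp quantitative form of this theorem. For $x^0,z\in C$ we prove that

$$r(x^k)\le\max_{0\le\lambda\le L}\big(r(z)+\sqrt\lambda\,\|x^0-z\|\big)\,|1-\gamma\lambda|^k .$$

This holds for all $k\ge1$ if $z$ solves the problem or $\gamma L\le4/3$, and otherwise from an explicit index on, which depends only on $\gamma L$. In all these cases the bound is attained by a scalar Landweber or projected Landweber iteration. An example shows that some restriction on $k$ is necessary when $r(z)>0$. The bound is valid in Hilbert space and requires neither a regularity condition nor the existence of a minimizer. For consistent problems it determines the best constant $\gamma$ for a given number of steps.

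## 1. Introduction

Throughout, $C\subseteq H_1$ and $Q\subseteq H_2$ are nonempty closed convex subsets of real Hilbert spaces, $A:H_1\to H_2$ is bounded and linear, and $L>0$ satisfies $\|A\|^2\le L$. The *split feasibility problem* (SFP) of Censor and Elfving [4] asks for a point of $C$ that $A$ maps into $Q$. Writing $P_C$ and $P_Q$ for the orthogonal projections, we measure infeasibility by the convex function

$$r(x)=\|P_QAx-Ax\|.$$

The set of its minimizers over $C$, which may be empty, is denoted by $F$. We study the following method of Byrne [1].

**Algorithm 1.1 (the CQ algorithm).** *Fix $\gamma\in(0,2/L)$ and $x^0\in C$, and put*

$$x^{k+1}=P_C\big(x^k+\gamma A^*(P_Q-I)Ax^k\big),\qquad k=0,1,\ldots.\tag{1.1}$$

If the starting point lies outside $C$, our results apply with $x^1$ in the role of $x^0$.

Theorem 2.1 of [1] states that, in finite dimensions, $\{x^k\}$ converges to a point of $F$ when $F\neq\emptyset$. It gives no rate. Weak convergence in Hilbert space was established in [2, 12], and linear convergence under regularity assumptions in [3, 11].

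Without such assumptions, rates come from regarding (1.1) as the projected gradient method for $r^2/2$. For $\gamma\le1/L$ and $z\in F$, the tight estimate for general smooth convex functions gives

$$r(x^k)^2\le r(z)^2+\frac{\|x^0-z\|^2}{2\gamma k};\tag{1.2}$$

see [9, 10]. Steps near $2/L$ are harder to treat. For unconstrained gradient descent the exact rate was conjectured by Drori and Teboulle [5] and proved by Kim [7]; Rotaru, Glineur and Patrinos [8] treat the gradient norm. These results do not use the fact that the objective is a squared distance. For a consistent SFP, (1.2) is too large by a factor tending to $e$.

The closest earlier work is that of Zamani and Glineur [14]. For alternating projections between intersecting sets, that is, for $A=I$, $\gamma=1$ and $r(z)=0$, they prove the exact bound

$$r(x^k)\le\Big(\frac{2k}{2k+1}\Big)^k\frac{\|x^0-z\|}{\sqrt{2k+1}}.$$

By a standard dilation, as in lemma 2.2 below, their result also settles consistent problems with $1/(2k+1)\le\gamma L\le1$. We claim no novelty for that case.

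To our knowledge, the exact worst case was not known for $1<\gamma L<2$, the range that [1] recommends, or for a prescribed positive value of $r(z)$. We determine it for all $\gamma$ and $k$ when $r(z)=0$, and for each $\gamma$ and all but finitely many $k$ when $r(z)>0$.

Our proof follows the performance estimation practice [5, 9] of adding inequalities that are equalities on a suspected worst case. The device of comparing the iterates with a moving convex combination of earlier points is taken from [13, 14]. Here a pair of points moves, one in each set.

## 2. The rate of convergence of the CQ algorithm

For $k\ge1$ put $\mu_k=2k/(2k+1)$, and let $\theta_k$ be the root in $(1,2)$ of

$$\theta(\theta-1)^{2k}=\frac{\mu_k^{2k}}{2k+1}.\tag{2.1}$$

Thus $\theta_1=4/3$ and $\theta_2\approx1.485$. We shall see that $\theta_k$ increases to $2$. Set $\theta_0=4/3$.

**Theorem 2.1.** *Let $\{x^k\}$ be generated by algorithm 1.1. Let $z\in C$, $\delta=r(z)$, $R=\|x^0-z\|$ and $k\ge1$. If $\delta=0$, or if $\gamma L\le\theta_{k-1}$, then*

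$$r(x^k)\le\max_{0\le\lambda\le L}(\delta+\sqrt\lambda\,R)\,|1-\gamma\lambda|^k.\tag{2.2}$$

*For all such values of $k,\gamma,L,\delta$ and every $R>0$, equality holds for some problem in $\mathbb R^2$ with $\|A\|^2=L$ and $F=\{z\}$.*

**Corollary 2.1.** *If $\gamma L\le\theta_{k-1}$, then every $z\in C$ satisfies (1.2) and*

$$r(x^k)\le r(z)+\frac{\|x^0-z\|}{\sqrt{2e\gamma k}}.\tag{2.3}$$

For each $\gamma\in(0,2/L)$ the corollary applies to all large $k$, so $r(x^k)\to\inf_Cr$. The distance from $x^k$ to any point of $F$ is nonincreasing [1, section 2.2]. In finite dimensions, with $F\ne\emptyset$, the sequence therefore has a cluster point in $F$ and converges to it. This recovers Byrne's theorem.

We shall repeatedly use the inequality

$$\langle x-P_Sx,\;s-P_Sx\rangle\le0\qquad(s\in S),\tag{2.4}$$

valid for every nonempty closed convex set $S$, and its consequence

$$\|x-P_Sx\|^2+\|P_Sx-s\|^2\le\|x-s\|^2.\tag{2.5}$$

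### 2.1. Preliminary results

Replacing $(A,Q,L,\gamma)$ by $(\sqrt\gamma A,\sqrt\gamma Q,\gamma L,1)$ leaves the iterates unchanged and multiplies both sides of (2.2) by $\sqrt\gamma$. **In sections 2.1 and 2.2 we therefore take $\gamma=1$ and $L<2$.**

**Lemma 2.1.** *Let $\sigma_k$ be the unique root in $(1,\infty)$ of $\sigma^{2k}-1=2k(1+1/\sigma)$. Then $\theta_k=1+\mu_k/\sigma_k$ and $\sigma_k>1+1/(2k)$. Moreover, $\theta_k$ increases to $2$.*

**Proof.** With $\kappa=\mu_k/\sigma_k$, the equation reads $\sigma_k^{2k}=(2k+1)(1+\kappa)$. This is (2.1) for $\theta=1+\kappa$. It also gives

$$(1+1/(2k))^{2k}<3<\sigma_k^{2k}<4k+2,$$

which proves the lower bound and shows that $\sigma_k\to1$. Since $(\sigma^{2k}-1)/k$ increases with $k$ for fixed $\sigma>1$, the roots $\sigma_k$ decrease. □

Next we remove the operator $A$ by the usual dilation of a contraction to an isometry.

**Lemma 2.2.** *Let $\Gamma\ge L$, and put*

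$$B=(\Gamma I-A^*A)^{1/2},\quad Vx=\Gamma^{-1/2}(Ax,Bx),\quad D=V(C),\quad E=(\Gamma^{-1/2}Q)\times H_1.$$

*Then $V:H_1\to H_2\times H_1$ is an isometry, $\operatorname{dist}(Vx,E)^2=r(x)^2/\Gamma$, and the points $y_i=Vx^i$ satisfy*

$$y_{i+1}=P_D\big(y_i+\Gamma(P_Ey_i-y_i)\big),\qquad y_0\in D.\tag{2.6}$$

**Proof.** We have $V^*V=I$, hence $P_D=VP_CV^*$. Also

$$P_EVx-Vx=\Gamma^{-1/2}\big((P_Q-I)Ax,\,0\big),$$

and $V^*$ maps this vector to $\Gamma^{-1}A^*(P_Q-I)Ax$. □

Now consider (2.6) for arbitrary nonempty closed convex sets $D$ and $E$, with $\Gamma=1+\kappa$ and $0<\kappa<1$. Write

$$p_i=P_Ey_i,\qquad d_i=\|y_i-p_i\|,\qquad \bar c=(\kappa y_0+y_1)/\Gamma,\qquad v=\bar c-p_0 .$$

Note that $\bar c\in D$.

**Lemma 2.3.** *For all $c\in D$ and $q\in E$,*

$$d_1^2+\|p_1-q\|^2\le\kappa^2d_0^2+\|p_0-q\|^2-\Gamma^2\|v\|^2+2\Gamma\langle v,c-q\rangle.\tag{2.7}$$

**Proof.** Let $g=y_0-p_0$. Then $y_1=P_D(p_0-\kappa g)$, and the vector $n=p_0-\kappa g-y_1$ equals $-\Gamma v$. Applying (2.4) first to $D$ and then to $E$ gives

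$$\begin{aligned}\|y_1-q\|^2+\|n\|^2+2\langle n,c-q\rangle&\le\|y_1+n-q\|^2\\&=\|p_0-q-\kappa g\|^2\le\|p_0-q\|^2+\kappa^2d_0^2.\end{aligned}$$

Finally, bound $\|y_1-q\|^2$ from below by (2.5). □

The following proposition is the main step. Fix $\mu\in(\kappa,1]$ and put

$$\varepsilon=1-\mu,\qquad\sigma=\mu/\kappa,\qquad\omega=1+1/\sigma.$$

For $j\ge1$ define

$$N_j=\sigma^{2j}-1,\qquad X_j=\frac{2j\omega(N_j+1)-N_j}{N_j^2},\qquad Y_j=\frac1\Gamma\Big(\frac{\mu\omega}{N_j}-\varepsilon X_j\Big).$$

**Proposition 2.1.** *Suppose that $\sigma\le\sigma_k$ and $Y_k>0$. Then every sequence (2.6) satisfies*

$$d_k^2\le\kappa^{2k}\Big(\|y_0-q\|^2+\frac{\|c-q\|^2}{Y_k}\Big)\qquad(c\in D,\ q\in E).\tag{2.8}$$

**Proof.** We begin with three facts about the coefficients. First,

$$X_j-1=(N_j+1)(2j\omega-N_j)/N_j^2.$$

The hypothesis $\sigma\le\sigma_k$ means that $N_k\le2k\omega$, and $N_j/j$ is strictly increasing. Hence $X_k\ge1$, and $X_j>1$ for $j<k$.

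Second, $X_jN_j=\omega\big(j+j\coth(j\ln\sigma)\big)-1$. Since $u\coth u$ increases for $u>0$,

$$X_jN_j\ge X_{j-1}N_{j-1}+\omega\qquad(j\ge2).\tag{2.9}$$

In particular $\Gamma N_jY_j=\mu\omega-\varepsilon X_jN_j$ is nonincreasing, so $Y_j>0$ for $j\le k$.

Third, write $N,X,Y$ for the values at $j$ and $N',X',Y'$ for those at $j-1$. From $N+1=\sigma^2(N'+1)$ and $\omega^2-2\omega=\sigma^{-2}-1$ we get

$$\sigma^2(\omega^2+2\omega N'+X'N'^2)=XN^2.\tag{2.10}$$

For $j=1$ this holds with $N'=0$ and the term containing $X'$ omitted.

We now prove by induction on $j=1,\ldots,k$ that, for all sequences (2.6) and all $c\in D$, $q\in E$,

$$d_j^2\le\kappa^{2j}\Big(d_0^2+\frac{\|p_0-q\|^2}{X_j}+\frac{\|c-q\|^2}{Y_j}\Big).\tag{2.11}$$

By (2.5) and $X_k\ge1$, the case $j=k$ implies (2.8).

Put

$$s=\frac{\mu(\omega+N')}{XN},\qquad t=\frac{\mu(\omega+X'N')}{XN}.$$

For $j\ge2$, (2.9) gives $0<s<t\le1$. For $j=1$ we have $s=\mu-\kappa\in(0,1)$. In that case the argument below is read with $N'=0$ and with all terms containing $t$, $X'$ or $Y'$ omitted, and it uses no induction hypothesis.

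For $u\in[0,1]$ let

$$q_u=(1-u)p_0+uq\in E,\qquad c_u=(1-u)\bar c+uc\in D.$$

With $w=c-q$ we have $c_u-q_u=uw+(1-u)v$. Apply the induction hypothesis to the sequence starting at $y_1$, with the pair $(c_t,q_t)$. Then bound $d_1^2$ by (2.7), with the pair $(c_s,q_s)$. The result is

$$\kappa^{-2(j-1)}d_j^2\le\kappa^2d_0^2+T_1+T_2,$$

where

$$\begin{aligned}T_1&=s^2\|p_0-q\|^2-\|p_1-q_s\|^2+\|p_1-q_t\|^2/X',\\T_2&=-\Gamma^2\|v\|^2+2\Gamma\langle v,sw+(1-s)v\rangle+\|tw+(1-t)v\|^2/Y'.\end{aligned}$$

Cauchy's inequality gives $\|p_1-q_t\|^2/X'\le\|p_1-q_s\|^2+\|q_s-q_t\|^2/(X'-1)$. By (2.10),

$$s^2+\frac{(t-s)^2}{X'-1}=\frac{\mu^2\big((\omega+N')^2+(X'-1)N'^2\big)}{X^2N^2}=\frac{\kappa^2}{X}.$$

Hence $T_1\le\kappa^2\|p_0-q\|^2/X$.

It remains to show that $T_2\le\kappa^2\|w\|^2/Y$. Consider the real quadratic form

$$f(a,b)=\frac{\kappa^2a^2}{Y}+\Gamma^2b^2-2\Gamma b\big(sa+(1-s)b\big)-\frac{\big(ta+(1-t)b\big)^2}{Y'}$$

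and the positive number

$$\xi=\frac{\Gamma NY}{\mu\omega}=1-\frac{\varepsilon XN}{\mu\omega}.$$

The definitions and (2.10) give

$$s\xi+1-s=\mu-\frac{\varepsilon N'}\omega,\qquad t\xi+1-t=\frac{\Gamma N'Y'}{\omega},\qquad \omega s+N't=\frac{\kappa^2N}\mu .$$

Therefore

$$\begin{aligned}\partial_af(\xi,1)&=\frac{2\Gamma}\omega\Big(\frac{\kappa^2N}\mu-\omega s-N't\Big)=0,\\ \partial_bf(\xi,1)&=\frac{2\Gamma}\omega\Big(\omega(\kappa-\mu)-\mu N'+\frac{\kappa^2N}\mu\Big)=0.\end{aligned}$$

The second equality uses $\kappa^2N-\mu^2N'=\mu^2-\kappa^2=\mu\omega(\mu-\kappa)$.

It follows that $f(a,b)=h(a-\xi b)^2$ for some real $h$. The coefficient of $ab$ in $f$ is nonpositive and $\xi>0$, so $h\ge0$. Thus

$$\kappa^2\|w\|^2/Y-T_2=h\|w-\xi v\|^2\ge0,$$

which completes the induction. □

When $\sigma=\sigma_k$ we have $N_k=2k\omega$ and $X_k=1$, and so

$$\Gamma Y_k=\frac{1-(2k+1)\varepsilon}{2k},\qquad\Gamma\kappa^{2k}(1+Y_k)=\frac{\mu^{2k+1}}{2k}.\tag{2.12}$$

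In this case $Y_k>0$ exactly when $\mu>\mu_k$.

If $r(z)>0$, the first step of (1.1) needs separate treatment.

**Lemma 2.4.** *Let $k\ge1$, $\mu=1-\varepsilon\in(\mu_k,1]$, $m=2k-1$, $n=2k$ and $\nu=\mu m/n$. Assume that $L\le1+\nu$. Given $z\in C$ and $q\in Q$, put*

$$c=\mu z+\varepsilon x^0,\qquad\tilde z=c+\frac{x^1-c}m,\qquad\tilde q=(1-\nu)P_QAx^0+\nu q .$$

*Then*

$$\frac{m-1}{m^2}\|x^1-c\|^2+\frac{\|A\tilde z-\tilde q\|^2}{1-m\varepsilon}\le\mu^2\Big(\frac{\|x^0-z\|^2}{n}+\frac{\|Az-q\|^2}{1-(m+2)\varepsilon}\Big).\tag{2.13}$$

**Proof.** The numbers $a=1-m\varepsilon$ and $b=a-2\varepsilon$ are positive. Set

$$u=x^0-z,\qquad v=x^1-c,\qquad w=Az-q,\qquad g=(I-P_Q)Ax^0,$$

$$d=\frac vm-\frac{\mu u}n,\qquad h=\mu w-bg,\qquad y=\frac mnh+Ad.$$

Then $x^0-x^1=\mu u-v$ and $P_QAx^0-q=Au+w-g$. Consequently

$$A\tilde z-\tilde q=(1-\nu)g+\nu w+Ad=ag+y.$$

By (2.4), both $\langle\mu u-v-A^*g,v\rangle$ and $\langle g,Au+w-g\rangle$ are non-negative. Adding them with the weights $2/m$ and $2\mu/n$ gives

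$$J:=\frac2m\langle\mu u-v,v\rangle-2\langle g,Ad\rangle+\frac2n\langle g,h\rangle-2\varepsilon\|g\|^2\ge0.$$

The right side of (2.13) minus the left side equals

$$\frac{\mu^2\|u\|^2}n-\frac{m-1}{m^2}\|v\|^2+\frac{\|bg+h\|^2}b-\frac{\|ag+y\|^2}a=J+n\|d\|^2+\frac{\|h\|^2}b-\frac{\|y\|^2}a .$$

By Cauchy's inequality,

$$\|y\|^2\le\Big(\frac{m^2b}{n^2}+\frac Ln\Big)\Big(\frac{\|h\|^2}b+n\|d\|^2\Big).$$

The first factor is at most $a$, because $na-m^2b/n=1+\nu\ge L$. □

**Proposition 2.2.** *If $L\le\theta_{k-1}$ and $\mu=1-\varepsilon\in(\mu_k,1]$, then every $z\in C$ satisfies*

$$r(x^k)^2\le\mu^{2k+1}\Big(\frac{\|x^0-z\|^2}{2k}+\frac{r(z)^2}{1-(2k+1)\varepsilon}\Big).\tag{2.14}$$

**Proof.** We use the notation of lemma 2.4, with $q=P_QAz$. If $k=1$, then $L\le4/3<1+\mu/2$, $\tilde z=x^1$ and $\tilde q\in Q$. So (2.13) gives (2.14).

Let $k\ge2$, and put $j=k-1$, $\kappa=\mu/\sigma_j$ and $\Gamma=1+\kappa$. Note that $m=2j+1$. By lemma 2.1,

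$$L\le\theta_j<\Gamma<1+\nu .$$

By (2.12), the number $Y=Y_j$ lies in $(0,1/(2j)]$. Hence

$$c'=\tilde z+Y(\tilde z-x^1)=x^1+(1+Y)\frac{2j}{2j+1}(c-x^1)$$

lies on the segment from $x^1$ to $c$, and so in $C$.

Use the embedding of lemma 2.2. Apply proposition 2.1 to the $j$ steps starting at $Vx^1$, with the points $Vc'\in D$ and $q'=\Gamma^{-1/2}(\tilde q,B\tilde z)\in E$. Expanding the squares about $V\tilde z$, we obtain

$$\begin{aligned}r(x^k)^2&\le\Gamma\kappa^{2j}\big(\|Vx^1-q'\|^2+\|Vc'-q'\|^2/Y\big)\\&=\Gamma\kappa^{2j}(1+Y)\Big(\|x^1-\tilde z\|^2+\frac{\|A\tilde z-\tilde q\|^2}{\Gamma Y}\Big).\end{aligned}$$

By (2.12) and $x^1-\tilde z=\frac{m-1}m(x^1-c)$, the last expression is $\mu^m$ times the left side of (2.13). Lemma 2.4 now gives (2.14). □

### 2.2. Proof of the residual bound

If $R=0$, then either $\delta=0$ and the sequence is constant, or (2.14) with $\mu=1$ gives $r(x^k)\le\delta$. So let $R>0$, and put

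$$\lambda_0=\frac1{2k+1},\qquad\phi(\lambda;\delta,R)=R\big(1-(2k+1)\lambda\big)-2k\sqrt\lambda\,\delta .$$

As a function of $\lambda$, $\phi$ is strictly decreasing and has a unique zero $\lambda_*\in(0,\lambda_0]$. We have $\lambda_*=\lambda_0$ exactly when $\delta=0$.

*Case 1: $\delta=0$ and $L\ge\lambda_0$.* Take any $\kappa\in(\theta_k-1,1)$ with $1+\kappa\ge L$, and let $\mu=\min(1,\kappa\sigma_k)$. Then $1<\sigma\le\sigma_k$. Also $Y_k>0$: this is immediate if $\mu=1$, and otherwise follows from (2.12), since $\kappa\sigma_k>\mu_k$. Lemma 2.2 and proposition 2.1, with $c=q=Vz$, give

$$r(x^k)^2\le(1+\kappa)\kappa^{2k}R^2 .$$

If $L>\theta_k$, take $\kappa=L-1$. This yields the term $\lambda=L$ of (2.2). If $L\le\theta_k$, let $\kappa$ decrease to $\theta_k-1$. By (2.1), this yields the term $\lambda=\lambda_0$.

In the two remaining cases $L\le\theta_{k-1}$, so proposition 2.2 is available. Substitution shows that, whenever $0<\lambda<\lambda_0$ and $\phi(\lambda;\delta,R)=0$,

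$$(1-\lambda)\Big(\frac{R^2}{2k}+\frac{\delta^2}{1-(2k+1)\lambda}\Big)=(\delta+\sqrt\lambda R)^2.\tag{2.15}$$

*Case 2: $\delta>0$ and $\lambda_*\le L$.* Use (2.14) with $\mu=1-\lambda_*$, followed by (2.15). This yields the term $\lambda=\lambda_*$ of (2.2).

*Case 3: $\lambda_*>L$.* For $t\in[0,1]$ let $z_t=z+t(x^0-z)\in C$. Then

$$\|x^0-z_t\|=R_t:=(1-t)R,\qquad r(z_t)\le\delta_t:=\delta+t\sqrt LR .$$

The quantity $\phi(L;\delta_t,R_t)$ is positive at $t=0$ and negative at $t=1$. Choose $t$ at which it vanishes. Applying (2.14) at $z_t$ with $\mu=1-L$, and then (2.15), we get

$$r(x^k)\le(1-L)^k(\delta_t+\sqrt LR_t)=(1-L)^k(\delta+\sqrt LR).$$

This proves (2.2). The assertion about equality is proved in section 3. □

We now return to general $\gamma$. When $\gamma L\le\theta_{k-1}$, the proof has shown that

$$r(x^k)\le\big(\delta+\hat\lambda^{1/2}R\big)(1-\gamma\hat\lambda)^k\tag{2.16}$$

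for some $\hat\lambda\in[0,\min(L,1/\gamma)]$ depending only on $k,\gamma,L,\delta,R$. Corollary 2.1 follows, because for $0\le\lambda\le1/\gamma$ we have $\lambda(1-\gamma\lambda)^{2k}\le1/(2e\gamma k)$ and

$$(\delta+\sqrt\lambda R)^2(1-\gamma\lambda)^{2k}\le\Big(\delta^2+\frac{R^2}{2\gamma k}\Big)(1+2\gamma k\lambda)e^{-2\gamma k\lambda}\le\delta^2+\frac{R^2}{2\gamma k}.\tag{2.17}$$

## 3. The Landweber methods as worst cases

When $Q$ is a single point, (1.1) is the projected Landweber method. For $0\le\lambda\le L$ and $R>0$, take

$$A=\operatorname{diag}(\sqrt\lambda,\sqrt L),\qquad Q=\{(-\delta,0)\},\qquad x^0=(R,0),\qquad z=(0,0).$$

With $C=\mathbb R\times\{0\}$, the first coordinate follows the unconstrained Landweber iteration, and

$$r(x^k)=(\delta+\sqrt\lambda R)\,|1-\gamma\lambda|^k.\tag{3.1}$$

A maximizing $\lambda$ is positive and gives equality in (2.2). If $\delta=0$, then $F=\{z\}$, as required.

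Suppose that $\delta>0$ and $\gamma L\le\theta_{k-1}$. Since (2.16) applies to all these examples, $\hat\lambda$ is a maximizer. Take $\lambda=\hat\lambda$ and replace $C$ by $[0,\infty)\times\{0\}$, so that $F=\{z\}$. The numbers $(\delta+\sqrt\lambda R)(1-\gamma\lambda)^i$ are nonincreasing in $i$. For $i\le k$ they are at least $\delta$, because the maximum in (2.2) is at least $\delta$. Hence the first $k$ unconstrained iterates remain in $C$, and (3.1) still holds. This completes the proof of theorem 2.1.

### 3.1. An example: the first iterations for an inconsistent problem

The restriction on $k$ cannot be dropped when $\delta>0$. Let $\gamma L>1$, and take

$$C=\mathbb R,\qquad Ax=(0,\sqrt Lx),\qquad Q=\{(\delta,0)\},\qquad x^0=R,\qquad z=0.$$

Then $r(x^k)^2=\delta^2+L(\gamma L-1)^{2k}R^2$. For large $\delta/R$, the terms of (2.2) with $\lambda>1/\gamma$ are smaller than $\delta$, and the others obey (2.17). So (2.2) fails for large $\delta/R$ whenever

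$$2k\,\gamma L(\gamma L-1)^{2k}>1 .$$

On the other hand, since $\mu_j^{2j}>1/e$, theorem 2.1 applies whenever $k\ge2$ and

$$e(2k-1)\,\gamma L(\gamma L-1)^{2k-2}\le1 .$$

As $\eta=2-\gamma L\to0$, both thresholds for $k$ are asymptotic to $(2\eta)^{-1}\ln(1/\eta)$. We do not determine the exact worst case when $\delta>0$ and $\gamma L>\theta_{k-1}$.

## 4. Choosing the relaxation parameter

Byrne suggests in [1, section 4] that large values of $\gamma$ are preferable. For consistent problems this can now be made exact.

**Corollary 4.1.** *Among consistent problems with $\|A\|^2\le L$ and $\operatorname{dist}(x^0,F)\le R$, where $R>0$, the worst-case value of $r(x^k)$ is minimized by $\gamma=\theta_k/L$ and by no other $\gamma\in(0,2/L)$. The minimum is*

$$\sqrt L\,(\theta_k-1)^kR\;\sim\; R\sqrt{\frac{L}{4ek}}\qquad(k\to\infty).$$

**Proof.** By theorem 2.1, the worst case is $R\max_{0\le\lambda\le L}\sqrt\lambda\,|1-\gamma\lambda|^k$. By (2.1), this maximum equals

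$$\begin{cases}\sqrt L\,(1-\gamma L)^k,&\gamma L\le1/(2k+1),\\ \mu_k^k/\sqrt{\gamma(2k+1)},&1/(2k+1)\le\gamma L\le\theta_k,\\ \sqrt L\,(\gamma L-1)^k,&\theta_k\le\gamma L<2.\end{cases}$$

The first two expressions decrease strictly with $\gamma$, and the third increases strictly. □

The scalar examples with small $\lambda$ show that the distance from $x^k$ to its limit has no uniform rate. Suppose, as in [3, 11], that the SFP is consistent and that a linear error bound holds along the sequence:

$$r(x^i)^2\ge\ell\operatorname{dist}(x^i,F)^2\quad\text{for all }i,\qquad\ell>0.\tag{4.1}$$

The usual one-step argument gives the convergence factor $(1-\gamma(2-\gamma L)\ell)^{1/2}$, which deteriorates as $\gamma$ approaches $2/L$. When $\ell$ is small enough, we obtain the Landweber factor $1-\gamma\ell$ instead.

**Corollary 4.2.** *Let the SFP be consistent and let (4.1) hold. Suppose that some $k\ge1$ satisfies $\gamma L\le\theta_{k-1}$ and $(2k+1)\gamma\ell<1$. Then $x^i$ converges in norm to a point $x^*\in F$, and*

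$$\|x^i-x^*\|\le2\ell^{-1/2}\,r(x^0)\,(1-\gamma\ell)^{i-k}\qquad(i\ge0).$$

**Proof.** Put $\mu=1-\gamma\ell$, $t=2k\gamma\ell/\mu\in(0,1)$ and $z=(1-t)x^0+tP_Fx^0$. Convexity gives $r(z)\le(1-t)r(x^0)$, and (4.1) gives $\|x^0-z\|^2\le t^2r(x^0)^2/\ell$. Undoing the normalization in (2.14), we find that

$$r(x^k)^2\le\mu^{2k+1}\Big(\frac{t^2}{2k\gamma\ell}+\frac{(1-t)^2}{\mu(1-t)}\Big)r(x^0)^2=\mu^{2k}r(x^0)^2 .$$

Repeating this over blocks of $k$ steps gives $\operatorname{dist}(x^{jk},F)\le\ell^{-1/2}\mu^{jk}r(x^0)$. Distances to points of $F$ do not increase, so all later iterates lie within this distance of $P_Fx^{jk}$. The sequence is therefore Cauchy, and the estimate follows with $j=\lfloor i/k\rfloor$. □

The example (3.1) with $\delta=0$ and $\lambda=\ell$ shows that the factor $1-\gamma\ell$ cannot be reduced.

## 5. Regularization by early stopping

Suppose that the true object $z\in C$ fits noisy data up to a level $\delta>0$, so that $r(z)\le\delta$. The discrepancy principle stops the iteration at the first $k$ with $r(x^k)\le\tau\delta$, where $\tau>1$. By (2.3), this happens no later than the first $k\ge1$ for which

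$$\gamma L\le\theta_{k-1}\qquad\text{and}\qquad k\ge\frac{\|x^0-z\|^2}{2e\gamma(\tau-1)^2\delta^2}.$$

For the linear Landweber method, bounds of this kind come from spectral theory [6]. The present bound holds for all closed convex $C$ and $Q$, even when the noisy problem has no minimizer.

## 6. Summary

For a consistent SFP and any $\gamma\in(0,2/L)$, the worst-case residual of the *CQ* algorithm started in $C$ equals that of the linear Landweber method at every step. When the least residual is positive and attained, the worst case is a scalar projected Landweber iteration as soon as $\gamma L\le\theta_{k-1}$. The same upper bound holds relative to every point of $C$, whether or not a minimizer exists. The exact worst case for inconsistent problems at the finitely many earlier indices, which occur only when $\gamma L>4/3$, is not settled here.
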